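# Near-Optimal Round Complexity of Agnostic Federated Learning at Every Level of Unbiased Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic federated learning trains a model against the worst mixture of $M$ local losses, with each weight capped at $a/M$. For smooth, convex, Lipschitz losses and unbiased compressors with parameter $\omega$, Parfenov et al. (2026) reach accuracy $\varepsilon$ in $\mathcal O((\omega^{3/2}+\omega\sqrt M)/\varepsilon)$ communication rounds. We reduce this to $\tilde{\mathcal O}(\omega+(1+\omega\sqrt{a/M})/\sqrt\varepsilon)$, remove the Lipschitz assumption and bound a stronger gap. Each node sends at most one compressed vector and two scalars per round, and all rounds are counted. A lower bound for zero-respecting methods matches the rate up to logarithms for every $\omega$, $a$ and $M\ge2$.

## 1 Introduction

When the nodes of a federated system hold different data, a model with small average loss may serve some of them poorly. The agnostic formulation (Mohri et al., 2019) lets an adversary weight the local losses $f_i$:

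$$\min_{\theta\in\mathbb R^d}\max_{\pi\in\Lambda}\Big\{f(\theta,\pi)=\sum_{i=1}^M\pi_if_i(\theta)\Big\}.\tag{1}$$

Here $\Lambda$ is a nonempty closed convex subset of $\Lambda_a=\{\pi\in\Delta^{M-1}:\pi_i\le a/M\text{ for all }i\}$, with $a\in[1,M]$. The set $\Lambda_1$ gives the average loss, and $\Lambda_M$ gives the largest loss.

Uploading gradients is often the main cost of solving (1). A common remedy is to compress them.

**Definition 1.** *A random map $\mathcal Q:\mathbb R^d\to\mathbb R^d$ is an unbiased compressor with parameter $\omega\ge1$ if $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)\|^2\le\omega\|x\|^2$ for every $x$.*

Parfenov et al. (2026) combined (1) with such compressors in the method `ADI`. For convex, $L$-smooth and $\tilde L$-Lipschitz losses, their Theorem 1 gives

$$\mathcal O\Big(\frac1\varepsilon\Big[\tilde L\omega^{3/2}+\tilde L\omega\sqrt M+L\sqrt{a\omega^3/M}+L\omega\Big]\Big)\tag{2}$$

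rounds, with the initial-distance factor suppressed. Compression typically shortens a message by a factor of $\omega$, while (2) grows at least linearly in $\omega$. So (2) certifies no saving. For the average loss, in contrast, moderate compression does not increase the order of the number of rounds (He et al., 2023). This leads to our question.

*How many rounds does (1) require at a given compression level, and can compression remain free when the weights are adversarial?*

## 2 Our contribution

Let $R$ bound the distance from the starting point to a solution, and put $\kappa=LR^2/\varepsilon$.

- **A faster method.** Algorithm 1 reaches expected duality gap $\varepsilon$ in
$$\tilde{\mathcal O}\Big(\omega+\big(1+\omega\sqrt{a/M}\big)\sqrt\kappa\Big)$$
rounds with any independent unbiased compressors. The logarithms multiplying $\sqrt\kappa$ do not depend on $\varepsilon$. The losses need not be Lipschitz, and no uncompressed gradient is ever sent.
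- **Compression without extra rounds.** For $\omega\le\min\{\sqrt{M/a},\sqrt\kappa\}$ the bound is $\tilde{\mathcal O}(\sqrt\kappa)$, the optimal rate without compression.
- **A matching lower bound.** For small $\varepsilon$, zero-respecting methods need $\Omega((1+\omega\sqrt{a/M})\sqrt\kappa)$ rounds, even with Lipschitz losses and unlimited scalar messages.

## 3 Related works

### 3.1 Weighting methods

Deng et al. (2020) and Yu et al. (2023) reduce communication for agnostic objectives through local steps. Bai et al. (2026) use bidirectional compression and prove stationarity rates for nonconvex stochastic losses. For smooth convex losses with compression, (2) is the closest guarantee we know.

### 3.2 Methods for saddle point problems

Treating (1) as a general monotone problem gives rates of order $1/\varepsilon$. This applies to the optimistic method (Popov, 1980) and to the compressed methods `MASHA` (Beznosikov et al., 2022) and `ADI`. Lan & Zhang (2022), extending the minimax scheme of Nesterov (2004), obtain $\mathcal O(\sqrt\kappa)$ rounds by updating the model and weights jointly on the server. Their method, `DRAO`, needs every exact local gradient in every round. We borrow the joint update but run it on stale gradients.

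Our weight update also uses known tools from online learning. Entropy with a separate scale for each expert is due to Bubeck et al. (2017). Second-order corrections of the payoffs appear in Steinhardt & Liang (2014) and Chen et al. (2021), and shifted entropy appears in Buchbinder et al. (2014). We analyze acceleration as an online-to-batch conversion, following Cutkosky (2019) and Joulani et al. (2020).

### 3.3 Compression methods

`DIANA` (Mishchenko et al., 2024) compresses the difference between a gradient and a stored vector. Its accelerated versions (Li et al., 2020; Li & Richtárik, 2021) use momentum toward a snapshot, as in `Katyusha` (Allen-Zhu, 2017). For $a=1$, He et al. (2023) prove upper and lower bounds with leading term $(1+\omega/\sqrt M)\sqrt\kappa$. Huang et al. (2022) transmit a vector accurately by repeatedly compressing its residual. We use that device to refresh the memory, and our lower bound adapts the chain constructions of these last two papers.

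## 4 Setup

**Assumption 1.** *Every $f_i$ is convex and has an $L$-Lipschitz gradient, with $L>0$.*

**Assumption 2.** *Every compressor call satisfies Definition 1 and uses fresh randomness, independent across nodes and rounds.*

The analysis of `ADI` uses both assumptions. In one *round*, the server broadcasts at most one vector, and each node replies with at most one compressed vector and two scalars.

For a starting point $\theta^0$ and $R>0$, define

$$\mathbf{Gap}_R(\theta,\pi)=\max_{\pi'\in\Lambda,\ \|\theta'-\theta^0\|\le R}\big\{f(\theta,\pi')-f(\theta',\pi)\big\}.$$

Convexity in $\theta$ and linearity in $\pi$ give

$$\langle\nabla_\theta f(\theta',\pi'),\theta-\theta'\rangle-\langle\nabla_\pi f(\theta',\pi'),\pi-\pi'\rangle\le f(\theta,\pi')-f(\theta',\pi).$$

Thus $\mathbf{Gap}_R$ dominates the gap of Parfenov et al. over the same comparison set. If the ball contains a solution of (1), it also dominates the suboptimality of $\theta$ and is therefore nonnegative.

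We write $G=\max_i\|\nabla f_i(\theta^0)\|$ and $V=GR+G^2/L$.

## 5 Algorithm and theoretical analysis

### 5.1 Description of the algorithm

The method runs in epochs of $n$ steps, where $n=2^{m-1}$ is the least power of two with $n\ge\omega\ln(16M)$. Set

$$\chi=\frac{a\omega}M,\qquad\lambda=\ln(1+a),\qquad\Gamma=(4+24\lambda)m^2+5\chi n,\qquad\bar L=192\,\Gamma L,$$

and let $\psi(x)=(x+1/M)\ln(1+Mx)-x$.

Momentum is defined by a graph on $\{0,\dots,n\}$. For $j=0,\dots,m-1$, put $n_j=n/2^j$ and

$$\mathcal I_j=\{((k-1)n_j,\,kn_j):1\le k\le2^j\},\qquad\beta_j=\frac1{2m}+\frac{(3/4)^j}{2\sum_{l=0}^{m-1}(3/4)^l}.$$

Then $\sum_j\beta_j=1$ and $\beta_j\ge\max\{\frac1{2m},\frac18(3/4)^j\}$. In epoch $s$, with the quantities $A_s$ and $\gamma_s$ of the algorithm, an edge $(r,t)\in\mathcal I_j$ has weight

$$c_{rt}=\beta_jA_s+r\gamma_s\mathbf 1\{j=m-1\}.$$

All other $c_{rt}$ are zero. We write $H$ for the matrix whose columns are the memory vectors $h_1,\dots,h_M$.

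---

**Algorithm 1**

**Input:** $\theta^0$ and the number of epochs $S\ge1$.

**Initialization:** Set $A_0=2^{-S/2}n^2S^2/(36\bar L)$, $z^0=\theta^0$ and $h_i=0$. Collect the values $f_i(\theta^0)$ in one round and choose $\pi^{\rm init}\in\arg\max_{\pi\in\Lambda}f(\theta^0,\pi)$.

**For** $s=0,\dots,S-1$:

1. *Refresh.* Broadcast $\theta^s$. Node $i$ records $\rho_i^s=\|\nabla f_i(\theta^s)-h_i\|^2$. In each round it sends $q_i=\mathcal Q(\nabla f_i(\theta^s)-h_i)$, and both sides set $h_i\leftarrow h_i+q_i/\omega$. Once $\|\nabla f_i(\theta^s)-h_i\|^2\le\rho_i^s/16$, it flags that message as its last. Wait until all nodes have stopped.

2. Set $\gamma=\gamma_s=\min\{A_s/n,\sqrt{A_s/\bar L}\}$ and $A_{s+1}=A_s+n\gamma$. Set $x^0=\theta^s$, $u^0=v^0=e_i^0=0$ and $w_i^0=0$.

3. For $t=1,\dots,n$, perform one round.

   (a) Broadcast $y^t=z^{t-1}+u^{t-1}$. All parties form
   $$x^t=\frac{\gamma y^t+\sum_{r<t}c_{rt}x^r}{\gamma+\sum_{r<t}c_{rt}}.$$

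   (b) Node $i$ computes
   $$e_i^t=\nabla f_i(x^t)-h_i,\qquad w_i^t=\max\{w_i^{t-1},\|e_i^t\|^2\},$$
   $$\ell_i^t=f_i(x^t)+\langle\nabla f_i(x^t),y^t-x^t\rangle,\qquad b_i^t=4\|e_i^t-e_i^{t-1}\|^2+5\chi\|e_i^t\|^2.$$
   It sends $\mathcal Q(e_i^t)$, $w_i^t$ and $p_i^t=\ell_i^t-\gamma b_i^t$.

   (c) The server takes $\pi^t$ to be the least-norm maximizer over $\Lambda$ of
   $$\Big\langle\pi,\sum_{r=1}^tp^r\Big\rangle-\frac\gamma2\|H\pi+v^{t-1}\|^2-24\gamma\sum_iw_i^t\psi(\pi_i).$$

   (d) The server sets
   $$u^t=-\gamma(H\pi^t+v^{t-1}),\qquad v^t=\sum_i\pi_i^t\mathcal Q(e_i^t),\qquad z^t=z^{t-1}-\gamma(H\pi^t+v^t).$$

4. Set $\theta^{s+1}=x^n+\gamma u^n/A_{s+1}$ and $\Pi_s=\gamma\sum_{t=1}^n\pi^t$. Use $z^n$ as $z^0$ in the next epoch.

**Output:** $\theta^S$ and $\bar\pi=(A_0\pi^{\rm init}+\sum_s\Pi_s)/A_S$.

---

The weights $\pi^t$ do not depend on the compressed vectors of step $t$. Hence $H\pi^t+v^t$ is an unbiased estimate of the weighted gradient, and the compression errors average out across nodes.

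The difficulty is that the server must choose $\pi^t$ using the stale matrix $H$. The errors $e_i^t$ do not average out. Paying for $\|e_i^t\|^2$ at every step would add a term of order $n$ to $\Gamma$. That would cost a factor $\sqrt\omega$ in rounds, however large $M$ is.

Two components work together to avoid this loss. First, the entropy of node $i$ is scaled by its own largest squared memory error. This stabilizes the weights of poorly known nodes, at a cost of order $\lambda w_i^n$ once per epoch. Second, momentum on all dyadic time scales yields a negative term that controls this maximum up to a factor of order $m^2$. The correction $b_i^t$ ensures that the errors and the negative term carry the same comparison weights, so they cancel node by node.

### 5.2 Convergence guarantees in the exact local gradient setting

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $R>0$, the output of Algorithm 1 satisfies*

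$$\mathbb E\,\mathbf{Gap}_R(\theta^S,\bar\pi)\le\frac{36\bar LR^2}{(nS)^2}+2^{-S/2}V.$$

*The total number $N$ of rounds satisfies $\mathbb EN\le3nS$ and $\mathbb P(N>4nS)\le4^{-S}$.*

For a given $S$, the algorithm uses neither $R$ nor $G$. The round budget can also be made deterministic.

**Corollary 1.** *Suppose in addition that (1) has a solution within distance $R$ of $\theta^0$. Run Algorithm 1 with a suitable $S$, and return $(\theta^0,\pi^{\rm init})$ if it has not finished after $K=4nS$ rounds. The expected gap is at most $\varepsilon$, with*

$$K=\mathcal O\left(\left[m\sqrt{\ln(1+a)}+\omega\sqrt{\frac{a\ln(2M)}M}\right]\sqrt{\frac{LR^2}\varepsilon}+\omega\ln(2M)\ln\Big(2+\frac V\varepsilon\Big)\right),$$

*where $m=\mathcal O(\ln(2\omega)+\ln\ln(16M))$.*

Parfenov et al. charge $\mathcal O(1/\omega)$ of a full vector for each message, scalars included. In that accounting, each node uploads $\tilde{\mathcal O}(1+(1/\omega+\sqrt{a/M})\sqrt\kappa)$ full vectors. Up to logarithms, this bound decreases with $\omega$, whereas the one obtained from (2) increases.

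### 5.3 Convergence guarantees in the partial participation setting

The reduction used for `ADI` applies here too.

**Corollary 2.** *Suppose each node uploads its vector independently with probability $p$ in each round, while scalars are always reported, as in `ADI`. With the uploaded vectors rescaled by $1/p$, Theorem 1 and Corollary 1 hold with $\omega/p$ in place of $\omega$.*

### 5.4 Lower bound

Let $\theta^0=0$. In a *zero-respecting* method, every party has a set of known coordinates, initially empty. A round proceeds as follows.

1. Every node learns the coordinates known to the server.
2. Each node evaluates its gradient at one point supported on its known coordinates, and learns the support of that gradient.
3. Each node sends the compression of a vector supported on its known coordinates, along with any number of scalars. The server learns the supports of the received vectors.

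The output model must be supported on the server's known coordinates. This class contains Algorithm 1, as well as `ADI` started from zero memory.

**Theorem 2.** *Let $M\ge2$ and $\Lambda=\Lambda_a$, and let $K\ge\omega$ be an integer. There are a dimension $d$, compressors satisfying Assumption 2, and $(LR/2)$-Lipschitz losses satisfying Assumption 1, with a solution of norm $R$, such that every zero-respecting method with $K$ rounds has*

$$\mathbb E\,\mathbf{Gap}_R\ge\Big(1+\frac{a\omega^2}M\Big)\frac{LR^2}{176K^2}.$$

A method with fewer than $\omega$ rounds can be padded to $\lceil\omega\rceil\le2\omega$ rounds. So every accuracy $\varepsilon<aLR^2/(704M)$ requires $\Omega(\omega+(1+\omega\sqrt{a/M})\sqrt\kappa)$ rounds. This matches Corollary 1 up to logarithms.

## 6 Discussion

Up to logarithms, adversarial weights change the round complexity of compressed smooth convex optimization only by replacing $M$ with $M/a$.

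The improvement asks more of the server than `ADI` does. It stores all $M$ memory vectors and solves an $M$-dimensional concave program in each step, which we assume is done exactly. The lower bound concerns zero-respecting methods and a worst-case compressor. We leave open the exact logarithmic factors and the extension to stochastic gradients.

## A Additional comparison with prior works

| Method | Weights | Compression | Rounds |
|---|---|---|---|
| `ADI` | adversarial | yes | $\mathcal O((\omega^{3/2}+\omega\sqrt M)/\varepsilon)$ |
| `DRAO` | adversarial | no | $\mathcal O(\sqrt\kappa)$ |
| `ADIANA` (He et al., 2023) | uniform | yes | $\mathcal O(\omega\kappa^{1/3}+(1+\omega/\sqrt M)\sqrt\kappa)$ |
| Algorithm 1 | adversarial | yes | $\tilde{\mathcal O}(\omega+(1+\omega\sqrt{a/M})\sqrt\kappa)$ |

The first row omits problem constants. One could also simulate each round of `DRAO` by repeated compression. That spends at least order $\omega$ rounds per step, which cancels the saving from compression.

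## B General inequalities and notation

A convex $L$-smooth function $\phi$ satisfies the following for all $x,y$ (Nesterov, 2004, Theorem 2.1.5):

$$\frac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{3}$$

Within a fixed epoch $s$, write $A=A_s$, $A^+=A_{s+1}\le2A$ and $g_i^t=\nabla f_i(x^t)$. The matrix $H$ is the memory after the refresh, and $E^t$ is the matrix with columns $e_i^t$. Sums over $t$ run from $1$ to $n$ unless indicated otherwise. Define

$$\bar v^t=E^t\pi^t,\qquad\xi^t=v^t-\bar v^t,\qquad\hat y^t=z^{t-1}+u^t,\qquad\sigma_t^2=\chi\sum_i\pi_i^t\|e_i^t\|^2,$$

$$\Sigma_i=\sum_j\beta_j\sum_{(r,t)\in\mathcal I_j}\|g_i^t-g_i^r\|^2,\qquad C_i=\sum_tb_i^t+24\lambda w_i^n,$$

with $\bar v^0=\xi^0=0$. Given a comparison point $(\theta',\pi')\in\mathbb R^d\times\Lambda$, set

$$\pi^{n+1}=\pi',\qquad\bar v^{n+1}=E^n\pi',\qquad\delta^t=\bar v^t-\bar v^{t-1}\quad(1\le t\le n+1).$$

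## C Auxiliary lemmas

The first lemma is a weighted form of the classical Rademacher–Menshov chaining argument.

**Lemma 1.** *For vectors $g^0,\dots,g^n$, let $U_j=\sum_{(r,t)\in\mathcal I_j}\|g^t-g^r\|^2$ and $\Sigma=\sum_j\beta_jU_j$. Then*

$$\|g^n-g^0\|^2\le8\Sigma,\qquad\sum_t\|g^t-g^{t-1}\|^2\le2m\Sigma,$$

$$\max_t\|g^t-g^0\|^2\le2m^2\Sigma,\qquad\sum_t\|g^t-g^0\|^2\le24n\Sigma.$$

*Proof.* The first two bounds follow from $\beta_0\ge1/8$ and $\beta_{m-1}\ge1/(2m)$.

Reading the binary expansion of $t$ from its leading digit gives a path from $0$ to $t$ with at most one edge from each $\mathcal I_j$. By Cauchy–Schwarz,

$$\|g^t-g^0\|^2\le\Big(\sum_j\sqrt{U_j}\Big)^2\le\Sigma\sum_j\beta_j^{-1}\le2m^2\Sigma.$$

An edge $(r,r')\in\mathcal I_j$ lies on this path only if $r'\le t<r'+n_j$, so it is used for at most $n_j$ values of $t$. Minkowski's inequality then gives

$$\sum_t\|g^t-g^0\|^2\le\Big(\sum_j\sqrt{n_jU_j}\Big)^2\le\Sigma\sum_j\frac{n_j}{\beta_j}\le8n\Sigma\sum_j(2/3)^j\le24n\Sigma.\qquad\square$$

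**Lemma 2.** *On $[0,a/M]$ we have $0\le\psi(x)\le\lambda x$. Moreover, the Bregman divergence $D_t$ of $\pi\mapsto\sum_iw_i^t\psi(\pi_i)$ satisfies*

$$D_t(\pi,\tilde\pi)\ge\tfrac16\|E^t(\pi-\tilde\pi)\|^2\qquad\text{for all }\pi,\tilde\pi\in\Lambda.$$

*Proof.* The first claim follows from $\psi(0)=0$ and $\psi'(x)=\ln(1+Mx)\in[0,\lambda]$.

Put $\nu_i=\pi_i+\tilde\pi_i+1/M$, so that $\sum_i\nu_i=3$. Between $\pi_i$ and $\tilde\pi_i$ we have $\psi''(x)=1/(x+1/M)\ge1/\nu_i$. Since $w_i^t\ge\|e_i^t\|^2$, Cauchy–Schwarz gives

$$D_t(\pi,\tilde\pi)\ge\sum_i\frac{\|e_i^t\|^2(\pi_i-\tilde\pi_i)^2}{2\nu_i}\ge\frac16\Big(\sum_i\|e_i^t\|\,|\pi_i-\tilde\pi_i|\Big)^2.$$

The triangle inequality finishes the proof. $\square$

## D Missing proofs

### D.1 Analysis of one epoch

Lemmas 3–6 hold for every realization of the compressors, simultaneously for all comparison points. We begin with the momentum.

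**Lemma 3.** *For every $i$,*

$$A^+f_i(\theta^{s+1})-Af_i(\theta^s)\le\gamma\sum_t\ell_i^t+\gamma\langle g_i^n,u^n\rangle+\frac{L\gamma^2}{2A^+}\|u^n\|^2-\frac A{2L}\Sigma_i.$$

*Proof.* For every edge $(r,t)$, the lower bound in (3) gives

$$f_i(x^t)-f_i(x^r)\le\langle g_i^t,x^t-x^r\rangle-\frac1{2L}\|g_i^t-g_i^r\|^2.$$

Multiply by $c_{rt}$ and sum over the edges. The total weight leaving $0$ is $A$, and the total entering $n$ is $A^+-\gamma$. At every other vertex, the outgoing weight exceeds the incoming weight by $\gamma$. The left side therefore sums to

$$A^+f_i(x^n)-Af_i(x^0)-\gamma\sum_tf_i(x^t).$$

On the right side, Step 3(a) gives $\sum_rc_{rt}(x^t-x^r)=\gamma(y^t-x^t)$, and $c_{rt}\ge\beta_jA$ on $\mathcal I_j$. Hence

$$A^+f_i(x^n)-Af_i(\theta^s)\le\gamma\sum_t\ell_i^t-\frac A{2L}\Sigma_i.$$

Finally, apply the upper bound in (3) to $\theta^{s+1}=x^n+\gamma u^n/A^+$. $\square$

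Next we bound the regret of the weights.

**Lemma 4.** *Let $W=\sum_t\langle\pi^t,\ell^t+H^\top(u^t-u^{t-1})\rangle$. Then*

$$\Big\langle\pi',\sum_t\ell^t+H^\top u^n\Big\rangle\le W+\gamma\langle\pi',C\rangle-2\gamma\sum_{t=1}^{n+1}\|\delta^t\|^2-5\gamma\sum_t\sigma_t^2.$$

*Proof.* Define $\Phi_0=0$ and

$$\Phi_t(\pi)=\Big\langle\pi,\sum_{r=1}^tp^r+H^\top u^t\Big\rangle-24\gamma\sum_iw_i^t\psi(\pi_i).$$

By the definition of $u^t$, the function $\Phi_t$ and the objective of Step 3(c) have the same gradient at $\pi^t$. First-order optimality and Lemma 2 give

$$\Phi_t(\pi^{t+1})\le\Phi_t(\pi^t)-4\gamma\|E^t(\pi^{t+1}-\pi^t)\|^2.$$

Since $w^t\ge w^{t-1}$ and $\psi\ge0$,

$$\Phi_t(\pi^t)\le\Phi_{t-1}(\pi^t)+\langle\pi^t,p^t+H^\top(u^t-u^{t-1})\rangle.$$

Summing both inequalities over $t$ yields

$$\Phi_n(\pi')\le W-\gamma\sum_t\langle\pi^t,b^t\rangle-4\gamma\sum_t\|E^t(\pi^{t+1}-\pi^t)\|^2.\tag{4}$$

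By Jensen's inequality,

$$\langle\pi^t,b^t\rangle\ge4\|(E^t-E^{t-1})\pi^t\|^2+5\sigma_t^2.$$

For $2\le t\le n$ we have $\delta^t=(E^t-E^{t-1})\pi^t+E^{t-1}(\pi^t-\pi^{t-1})$. For $t=1$ only the first term is present, and for $t=n+1$ only the second. Thus

$$\sum_{t=1}^{n+1}\|\delta^t\|^2\le2\sum_t\|(E^t-E^{t-1})\pi^t\|^2+2\sum_t\|E^t(\pi^{t+1}-\pi^t)\|^2.$$

Lastly, $\psi(\pi_i')\le\lambda\pi_i'$ gives $\Phi_n(\pi')\ge\langle\pi',\sum_t\ell^t+H^\top u^n-\gamma C\rangle$. Substituting these three bounds into (4) proves the claim. $\square$

The model update bounds $W$.

**Lemma 5.** *We have*

$$\begin{aligned}\gamma W+\gamma\langle\bar v^{n+1},u^n\rangle\le{}&\gamma\sum_tf(\theta',\pi^t)+\tfrac12\|z^0-\theta'\|^2-\tfrac12\|z^n-\theta'\|^2-\tfrac14\|u^n\|^2\\&+2\gamma^2\sum_{t=1}^{n+1}\|\delta^t\|^2+\sum_t\big(4\gamma^2\|\xi^t\|^2+\gamma\langle\xi^t,\theta'-\hat y^t\rangle\big).\end{aligned}$$

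*Proof.* Convexity gives $\langle\pi^t,\ell^t\rangle\le f(\theta',\pi^t)+\langle H\pi^t+\bar v^t,y^t-\theta'\rangle$. We also have

$$\hat y^t-y^t=u^t-u^{t-1},\qquad\gamma(H\pi^t+\bar v^t)=z^{t-1}-z^t-\gamma\xi^t.$$

Therefore

$$\gamma W\le\sum_t\Big[\gamma f(\theta',\pi^t)+\langle z^{t-1}-z^t,\hat y^t-\theta'\rangle+\gamma\langle\xi^t,\theta'-\hat y^t\rangle-\gamma\langle\bar v^t,u^t-u^{t-1}\rangle\Big].\tag{5}$$

The second term in the bracket equals

$$\tfrac12\|z^{t-1}-\theta'\|^2-\tfrac12\|z^t-\theta'\|^2+\tfrac12\|z^t-\hat y^t\|^2-\tfrac12\|u^t\|^2.$$

Since $z^t-\hat y^t=-\gamma(\delta^t+\xi^t-\xi^{t-1})$,

$$\tfrac12\sum_t\|z^t-\hat y^t\|^2\le\gamma^2\sum_t\|\delta^t\|^2+4\gamma^2\sum_t\|\xi^t\|^2.$$

For the last term in (5), summation by parts with $u^0=0$ gives

$$\gamma\langle\bar v^{n+1},u^n\rangle-\gamma\sum_t\langle\bar v^t,u^t-u^{t-1}\rangle=\gamma\sum_t\langle\delta^{t+1},u^t\rangle\le\sum_t\big(\gamma^2\|\delta^{t+1}\|^2+\tfrac14\|u^t\|^2\big).$$

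Substitute these relations into (5) and drop $-\frac14\|u^t\|^2$ for $t<n$. $\square$

The negative term of Lemma 3 pays both for $C_i$ and for the memory error passed to the next epoch.

**Lemma 6.** *Let $\mu=1/(768L)$. For every $i$,*

$$\gamma^2C_i+\mu A^+\rho_i^{s+1}\le\mu A\rho_i^s+\frac A{2L}\Sigma_i+\frac{L\gamma^2}{2A^+}\|u^n\|^2,$$

*where $\rho_i^{s+1}=\|\nabla f_i(\theta^{s+1})-h_i\|^2$, including in the last epoch.*

*Proof.* Put $B_i=\rho_i^s/8+48\Sigma_i$. The refresh ensures $\|g_i^0-h_i\|^2\le\rho_i^s/16$, so

$$\|e_i^t\|^2\le\rho_i^s/8+2\|g_i^t-g_i^0\|^2.$$

Lemma 1 now gives

$$\|e_i^n\|^2\le B_i,\qquad\sum_t\|e_i^t\|^2\le nB_i,\qquad w_i^n\le\rho_i^s/8+4m^2\Sigma_i\le m^2B_i,$$

$$\sum_t\|e_i^t-e_i^{t-1}\|^2\le\|e_i^1\|^2+2m\Sigma_i\le\rho_i^s/8+6m^2\Sigma_i\le m^2B_i.$$

Hence $C_i\le\Gamma B_i$. Since $\gamma^2\le A/\bar L$, it follows that $\gamma^2C_i\le4\mu AB_i$.

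Smoothness gives $\rho_i^{s+1}\le2\|e_i^n\|^2+2(L\gamma/A^+)^2\|u^n\|^2$. Using $A^+\le2A$ and $2\mu L\le1/2$, we obtain

$$\mu A^+\rho_i^{s+1}\le4\mu AB_i+\frac{L\gamma^2}{2A^+}\|u^n\|^2.$$

Add the two bounds and note that $8\mu AB_i=\mu A\rho_i^s+\frac A{2L}\Sigma_i$. $\square$

### D.2 Analysis in the exact local gradient setting

**Proof of Theorem 1.**

*Descent.* Let $\mathcal P_s=A_s\big(f(\theta^s,\pi')+\mu\langle\pi',\rho^s\rangle\big)$. Add Lemmas 3 and 6 and average over $i$ with weights $\pi_i'$. The terms $\Sigma_i$ cancel. Since $\sum_i\pi_i'g_i^n=H\pi'+\bar v^{n+1}$ and $L\gamma^2/A^+\le L/\bar L\le1/4$,

$$\mathcal P_{s+1}-\mathcal P_s\le\gamma\Big\langle\pi',\sum_t\ell^t+H^\top u^n\Big\rangle-\gamma^2\langle\pi',C\rangle+\gamma\langle\bar v^{n+1},u^n\rangle+\tfrac14\|u^n\|^2.$$

Apply Lemma 4 and then Lemma 5. The terms containing $C$, $\delta^t$ and $\|u^n\|^2$ cancel, leaving

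$$\begin{aligned}\mathcal P_{s+1}-\mathcal P_s\le{}&\gamma\sum_tf(\theta',\pi^t)+\tfrac12\|z^0-\theta'\|^2-\tfrac12\|z^n-\theta'\|^2\\&+\sum_t\Big[\gamma^2(4\|\xi^t\|^2-5\sigma_t^2)+\gamma\langle\xi^t,\theta'-\hat y^t\rangle\Big].\end{aligned}\tag{6}$$

*Summation.* Restore the epoch index and let $\|\theta'-\theta^0\|\le R$. The choice of $\pi^{\rm init}$, convexity and $\rho_i^0\le G^2$ give

$$\mathcal P_0-A_0f(\theta',\pi^{\rm init})\le A_0(GR+\mu G^2)\le A_0V.$$

Put $Z=\sum_{s,t}\gamma_s\xi^{s,t}$, so that $\langle Z,\theta'-\theta^0\rangle\le\frac12\|Z\|^2+\frac12R^2$. Sum (6) over the epochs, use linearity of $f$ in $\pi$, and maximize over $(\theta',\pi')$:

$$\begin{aligned}A_S\mathbf{Gap}_R(\theta^S,\bar\pi)\le{}&A_0V+R^2+\tfrac12\|Z\|^2\\&+\sum_{s,t}\Big[\gamma_s^2(4\|\xi^{s,t}\|^2-5\sigma_{s,t}^2)+\gamma_s\langle\xi^{s,t},\theta^0-\hat y^{s,t}\rangle\Big].\end{aligned}\tag{7}$$

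*Expectation.* The numbers $A_s$ and $\gamma_s$ are deterministic. All vectors in (7) are square integrable by induction: weights are bounded, gradients grow at most linearly, compression preserves square integrability, and each refresh reduces the memory error.

Condition on everything before the compressor calls of step $(s,t)$. This fixes $\pi^t$, $e_i^t$ and $\hat y^t$. By Assumption 2, $\xi^{s,t}$ has conditional mean zero and conditional second moment at most

$$\omega\sum_i(\pi_i^t)^2\|e_i^t\|^2\le\sigma_{s,t}^2.$$

So the inner products in (7) have mean zero, and $\mathbb E\|Z\|^2=\sum_{s,t}\gamma_s^2\mathbb E\|\xi^{s,t}\|^2$. Since $4+\frac12\le5$,

$$\mathbb E\,\mathbf{Gap}_R(\theta^S,\bar\pi)\le\frac{R^2+A_0V}{A_S}.\tag{8}$$

*Growth of $A_s$.* In each epoch, either $A_{s+1}=2A_s$ or $\gamma_s=\sqrt{A_s/\bar L}$. In the second case,

$$\sqrt{A_{s+1}}-\sqrt{A_s}=\frac{n\sqrt{A_s/\bar L}}{\sqrt{A_{s+1}}+\sqrt{A_s}}\ge\frac n{3\sqrt{\bar L}}.$$

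One of the cases occurs at least $S/2$ times, so $A_S\ge\min\{2^{S/2}A_0,\ n^2S^2/(36\bar L)\}$. The two quantities are equal by the choice of $A_0$. Together with (8), this proves the gap bound.

*Number of rounds.* Definition 1 gives $\mathbb E\|x-\mathcal Q(x)/\omega\|^2\le(1-1/\omega)\|x\|^2$. Apply Markov's inequality to the refresh recursion continued without stopping. Conditionally on the past, a given node is unfinished after $k\ge1$ rounds with probability at most $16e^{-k/\omega}$.

By a union bound, the duration $T_s$ of the refresh satisfies

$$\mathbb P(T_s>n+k\mid\text{past})\le16Me^{-(n+k)/\omega}\le e^{-k/\omega}\qquad(k=0,1,\dots).$$

Thus $T_s$ is conditionally stochastically dominated by $n+1+\omega X$, where $X$ is a standard exponential variable. We have $\mathbb Ee^{X/2}=2$ and $N=1+\sum_s(T_s+n)$, so

$$\mathbb Ee^{N/(2\omega)}\le\exp\frac{1+S(2n+1+2\omega\ln2)}{2\omega}\le\exp\frac{3nS}{2\omega}.$$

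The last step uses $n\ge4$ and $n\ge4\omega\ln2$. Jensen's inequality gives $\mathbb EN\le3nS$. Markov's inequality gives $\mathbb P(N>4nS)\le e^{-nS/(2\omega)}\le4^{-S}$. $\square$

**Proof of Corollary 1.** The gap is now nonnegative, and $\mathbf{Gap}_R(\theta^0,\pi^{\rm init})\le GR\le V$. Stopping after $4nS$ rounds therefore adds at most $4^{-S}V$ to the bound of Theorem 1. Choose

$$S=\Big\lceil\max\Big\{\frac{11}n\sqrt{\bar LR^2/\varepsilon},\ 2\log_2(2+3V/\varepsilon)\Big\}\Big\rceil.$$

Each of the three error terms is then at most $\varepsilon/3$. The bound on $K=4nS$ follows from the definition of $\bar L$ and from $n<2\omega\ln(16M)$. $\square$

### D.3 Analysis in the partial participation setting

**Proof of Corollary 2.** Let $\eta\sim\mathrm{Bern}(p)$ be independent of $\mathcal Q$. As Parfenov et al. observe, $(\eta/p)\mathcal Q(x)$ has mean $x$ and second moment at most $(\omega/p)\|x\|^2$. Assumption 2 therefore holds with parameter $\omega/p$. $\square$

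### D.4 Analysis of the lower bound

**Proof of Theorem 2.** Let $\mathcal Q(x)=\omega x$ with probability $1/\omega$, in which case we say the message is delivered. Otherwise let $\mathcal Q(x)=0$. This satisfies Definition 1.

For a dimension $d$ chosen below, put $\tau=R/\sqrt d$. Let $\varphi(x)=x^2/2$ for $|x|\le\tau$, and $\varphi(x)=\tau|x|-\tau^2/2$ otherwise. Define the links

$$\phi_j(\theta)=\varphi(\theta_j-\theta_{j-1}),\qquad j=1,\dots,d,$$

where $\theta_0$ stands for the constant $\tau$. The odd links involve disjoint coordinates, so their sum is convex, $2$-smooth and $R$-Lipschitz. The same holds for the even links.

All links are nonnegative and vanish at $\theta^*=(\tau,\dots,\tau)$, which has norm $R$. In both instances below, $\theta^*$ therefore solves (1), and $\mathbf{Gap}_R(\theta,\pi)\ge\max_{\pi'\in\Lambda}f(\theta,\pi')$. By Jensen's inequality,

$$\theta_d=0\quad\Longrightarrow\quad\sum_j\phi_j(\theta)\ge d\,\varphi(\tau/d)=\frac{R^2}{2d^2}.\tag{9}$$

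*First instance.* Take $d=K+1$ and $f_i=\frac L4\sum_j\phi_j$ for all $i$. The largest coordinate known to any party grows by at most one per round, so the output has $\theta_d=0$. By (9), its gap is at least $LR^2/(32K^2)$.

*Second instance.* Take $d=\lfloor2K/\omega\rfloor+1\le3K/\omega$ and

$$f_1=\frac L2\sum_{j\text{ odd}}\phi_j,\qquad f_2=\frac L2\sum_{j\text{ even}}\phi_j,\qquad f_i=0\quad(i>2).$$

Some $\pi\in\Lambda_a$ has $\pi_1=\pi_2=\min\{a/M,1/2\}\ge a/(2M)$. Hence the gap is at least $\frac{aL}{4M}\sum_j\phi_j(\theta)$.

Start a counter at $k=0$. While $k<d$, increase it by one after each round in which the message of the owner of link $k+1$ is delivered. We claim that this owner knows only coordinates up to $k+1$, and that all other parties know only coordinates up to $k$.

The claim holds initially. The owner's later links have indices at least $k+3$, so their gradients vanish at its query point. The links of the other nonzero loss have indices at most $k$ or at least $k+2$, and the latter have zero gradient at that node's query point. Thus coordinate $k+1$ can reach another party only through a delivered message of its owner, and then the counter increases. This proves the claim by induction.

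After $K$ rounds, $\mathbb Ek\le K/\omega<d/2$. With probability at least $1/2$ we therefore have $k<d$, and the output has $\theta_d=0$. By (9),

$$\mathbb E\,\mathbf{Gap}_R\ge\frac12\cdot\frac{aL}{4M}\cdot\frac{R^2}{2d^2}\ge\frac{a\omega^2LR^2}{144MK^2}.$$

Choose the instance with the larger bound, and use $\max\{x/32,\,y/144\}\ge(x+y)/176$. $\square$
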